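# Some Unitary Circuits Cannot Be Squared

Claude

*Autonomous unpublished manuscript*

## Abstract

The modulus square of a unitary circuit is a normalized distribution whose marginals can be computed without building a circuit for the square. It was left open how expressive these distributions are once the circuit is not structured-decomposable. We exhibit a unitary circuit of linear size over $d$ variables whose square requires size $2^{\Omega(d)}$ in every smooth and decomposable circuit whose scopes have bounded VC dimension. The bound allows arbitrary complex weights, depth and sharing, and it covers the usual architectures for sequences and images. With no restriction on the scopes, a superpolynomial bound remains. The same distribution is exponentially hard to approximate with monotonic circuits, sums of squared structured circuits and positive unital circuits. Conversely, squared unitary circuits need exponential size to approximate a simple determinantal point process or a small monotonic circuit. Their advantage also disappears when variables are erased at any constant rate. No complexity assumption is used.

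## 1 Introduction

Tensor networks (TNs) and circuits describe a function $c$ of many variables through sums and products of univariate functions. Taking $p\propto|c|^2$ turns this description into a probabilistic model in which terms can cancel (Loconte et al., 2024). The standard way to marginalize $p$ is to *square* the circuit, i.e., to rewrite $|c|^2$ as a decomposable circuit. This has quadratic cost when $c$ is structured-decomposable, and it is #P-hard in general (Vergari et al., 2021).

Loconte, Javaloy and Vergari (2026) introduced *unitary* circuits, for which this step can be skipped. Unitary circuits need not be structured-decomposable, and the authors ask how their squares compare with structured circuits, positive unital circuits (PUnCs), determinantal point processes (DPPs) and probabilistic generating circuits (PGCs). Behind these comparisons lies one question: *does unitarity merely avoid building the square, or can it represent distributions for which no small square exists?*

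Answering this requires lower bounds for non-structured circuits with negative weights, where rank arguments meet known barriers (Raz & Yehudayoff, 2008; Kush, 2026). The recent separation of VP from VNP gives quasi-polynomial bounds for general circuits. Raz (2026) derived an exponential bound from the same tools when every scope is an interval in a prescribed variable order. His hard function has a linear-size circuit in another order.

**Our main contributions** are as follows. **(i)** A sum of two matrix-product states (MPSs) can be exponentially hard to square. This holds for all target circuits with at most $d^{1-\alpha}$ substantially different balanced scopes, however the variables are arranged (§3). **(ii)** For the same distribution, no monotonic circuit, sum of squared structured circuits or PUnC of subexponential size is appreciably closer than the uniform distribution (§4). **(iii)** Squared unitary circuits need exponential size to approximate some DPPs and some monotonic circuits (§5). **(iv)** Under random erasures, they are approximated by polynomial-size circuits over positive semidefinite (PSD) matrices (§5).

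We fall short of an exponential bound for *all* decomposable circuits. Without any restriction on scopes, our bound is only superpolynomial. The bounds for arbitrary signed circuits concern exact computation and use the Euclidean pricing theorem of OpenAI (2026a;b), a recent preprint result that we state in App. A.3. The other results are elementary.

## 2 From Circuits to Sums of Low-Rank Matrices

We consider $d$ variables $\{X_v\}_{v\in V}$ with finite domains and joint domain $\Omega$. Logarithms are in base 2, and $\mathrm{TV}(p,q)=1-\sum_{\mathbf x}\min(p(\mathbf x),q(\mathbf x))$.

**Definition 1** (Circuit (Vergari et al., 2021)). A *circuit* is a directed acyclic graph of *input* units, which compute arbitrary complex functions of one variable, *product* units, and *sum* units with complex weights. The *scope* of a unit is the set of variables below it. The *size* $|c|$ is the number of edges.

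Unless stated otherwise, circuits are *smooth* (the inputs of a sum have equal scopes) and *decomposable* (the inputs of a product have disjoint scopes). We take products to be binary. A circuit is *structured* if products with the same scope split it in the same way, and *monotonic* if its weights and input functions are non-negative.

**Unitary circuits.** A *tensorized* circuit groups units into vector-valued layers. A product layer is the Kronecker or Hadamard product of two layers, and a sum layer computes $\sum_j\mathbf W_j\boldsymbol\ell_j$. Loconte et al. (2026) consider four conditions.

- **(U1)** The functions in all input layers over one variable, taken together, are orthonormal.
- **(U2)** Every sum layer has a variable in its scope over which no two of its inputs share an input layer.
- **(U3)** Every sum layer satisfies $\sum_j\mathbf W_j\mathbf W_j^\dagger=\mathbf I$.
- **(U4)** The requirement in (U2) holds for every variable in the scope.

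They show that (U1-3) make $|c|^2$ normalized, and that (U1-4) make all its marginals tractable.

**Definition 2** (Positive matrix circuit). In a *positive matrix circuit*, every unit outputs a PSD matrix. Products are Kronecker products, sums apply completely positive maps to their inputs and add the results, and the output is $1\times1$. The size is the number of edges plus the total number of matrix entries.

This class contains monotonic circuits and decomposable PUnCs (Zuidberg Dos Martires, 2025), whether or not they are structured.

Call $S\subseteq V$ *balanced* if $d/3\le|S|\le2d/3$. We write $\mathrm{rank}_S(T)$ for the rank of a function $T$ viewed as a matrix whose rows are the assignments to $S$. Our lower bounds start from the following standard decomposition (Martens & Medabalimi, 2014), proved in App. A.1.

**Lemma 1.** *Let $\mathcal S(c)$ be the set of balanced scopes of a circuit $c$. Then $c=\sum_{S\in\mathcal S(c)}T_S$ with $\sum_S\mathrm{rank}_S(T_S)\le|c|$.*

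**The hard distribution.** Fix a family of simple 3-regular expanders $G=(V,E)$ (Hoory et al., 2006). Thus, for a constant $\gamma>0$, every set $S$ with $|S|\le d/2$ cuts at least $\gamma|S|$ edges. In particular, every balanced set cuts at least $\gamma d/3$ edges.

Let $a\ge1$ and $N=2^a$. The variable $X_v$ consists of one bit $b_v$ and one vector $y_{v,e}\in\mathbb F_2^a$ for each of the three edges $e\ni v$. Define

$$
Q(\mathbf x)=\sum_{v}b_v+\sum_{e=uv}\langle y_{u,e},y_{v,e}\rangle\in\mathbb F_2,
\qquad
p_a(\mathbf x)=\frac{1+(-1)^{Q(\mathbf x)}}{|\Omega|}.
$$

That is, $p_a$ is uniform on the solutions of one quadratic equation.

**Proposition 1.** *We have $p_a=|c|^2$ for a circuit $c$ that satisfies (U1-4), has $O(d)$ layers and has size $O(dN^5)$. This circuit is a sum of two MPSs.*

In particular, $p_1$ has variables with 16 values and a unitary circuit of size $O(d)$. The construction is in App. A.2.

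## 3 Squaring Is Exponentially Expensive

The only feature of the target architecture that matters to us is how many essentially different scopes it uses. Fix the constant $\varepsilon=2^{-19}\gamma$.

**Definition 3** (Spread). The *spread* of a family $\mathcal S$ of subsets of $V$ is the least $r$ for which there are sets $S_1,\dots,S_r$ such that every $S\in\mathcal S$ differs from some $S_i$ in at most $\varepsilon d$ variables. The spread of a circuit $c$ is that of $\mathcal S(c)$.

**Common architectures have constant spread.** A family of VC dimension $k$ has spread at most $e(k+1)(2e/\varepsilon)^k$ (Haussler, 1995). This covers:

- structured circuits;
- circuits whose scopes are intervals in some order, such as those computing weighted context-free grammars;
- circuits whose scopes are rectangles in some arrangement of the variables as pixels, such as the architecture of Poon and Domingos (2011) and the non-structured one of Loconte et al. (2026).

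A linear combination of $m$ such circuits, each with its own arrangement of the variables, has spread $O(m)$.

**Theorem 1.** *Let $c$ be a circuit with arbitrary complex weights that computes $p_a$. Suppose $c$ has $L$ distinct balanced scopes and spread $r$. Put $\rho=\min(r,d)$, $w=\sqrt{\min(\rho,\log d)}$ and $\kappa=\varepsilon^2/96$. Then*

$$
\log(|c|+1)\ge\frac{\kappa\,ad}{\sqrt\rho}
\qquad\text{or}\qquad
\log L\ge\frac{\kappa\,ad}{\rho\,w}.
$$

*In either case, $\log(|c|+1)\ge\kappa ad/(\rho w)$.*

We prove it in App. A.3. The idea is to place the two ends of every edge of $G$ at opposite points of a sphere, in a direction read off from the scopes of $c$. Each balanced scope then leans to one side. Consequently, every term of Lemma 1 is produced by a TN that is shorter in Euclidean length than the straight edges. The pricing theorem forbids a sum of few such terms from giving the original function.

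The *network polynomial* of $p$ is $\sum_{\mathbf x}p(\mathbf x)\prod_v\lambda_{v,x_v}$. A PGC for the one-hot encoding of $p$ is an arithmetic circuit for this polynomial, with no smoothness or decomposability required (Zhang et al., 2021).

**Corollary 1.**

1. *Circuits of constant spread need size $2^{\Omega(d)}$ to compute $p_1$. Circuits of spread at most $d^{1-\alpha}$ need size $2^{\Omega(d^\alpha/\sqrt{\log d})}$.*
2. *For every fixed $k$ there is $a=O(\log^{3/2}d)$ such that circuits with at most $d^k$ distinct scopes, of any spread, need size $2^{\Omega(\sqrt d)}$ to compute $p_a$.*
3. *There is a constant $C$ such that, for $a\ge Cd\sqrt{\log d}$, every circuit for $p_a$ has size $N^{\Omega(\sqrt d)}$. So does every arithmetic circuit for its network polynomial.*

The first bound in item 1 is optimal up to the constant in the exponent. Item 2 applies to every tensorized architecture with polynomially many layers, while the unitary circuit has quasi-polynomial size. Item 3 shows that the exponent 2 in the cost of squaring structured circuits cannot be replaced by any constant in general.

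## 4 From Exact Computation to Approximation

A learned model only has to be close to its target. For circuits that are non-negative by construction, we show that this does not help.

**Definition 4** (Positive width). The *positive width* of a distribution $q$ is the least $s$ such that $q=\sum_iM_i$, where the $M_i$ are non-negative functions and $\sum_i\mathrm{rank}_{S_i}(M_i)\le s$ for some balanced sets $S_i$.

**Lemma 2.** *A distribution computed by a positive matrix circuit or by a structured circuit of size $s$ has positive width at most $s$. A sum of squares of structured circuits of total size $s$ has positive width at most $s^2$, even if these circuits are not compatible with each other.*

**Theorem 2.** *Every distribution $q$ of positive width $s$ satisfies*

$$
\mathrm{TV}(p_a,q)\ \ge\ \tfrac12-5s\,N^{-\gamma d/12}.
$$

The uniform distribution is at distance exactly $1/2$ from $p_a$. Hence every class in Lemma 2 needs size $2^{\Omega(d)}$ to improve on it by a constant. There is no restriction on spread here. The proofs are in Apps. A.1 and A.4.

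## 5 The Limits of Unitarity

We now turn to the opposite direction. Let $\mathbf A$ be the adjacency matrix of $G$, and let $\mu$ be the DPP over $d$ binary variables with marginal kernel $\mathbf I/2+\mathbf A/8$. The eigenvalues of this kernel lie in $[1/8,7/8]$, so $\mu$ is an L-ensemble.

**Theorem 3.** *(i) Suppose $q=|c|^2$ for a circuit of size $s$ satisfying (U1-3), or $q$ has positive width $s$. Then $\mathrm{TV}(\mu,q)\ge1-s\,2^{-\Omega(d)}$. (ii) Every circuit $c$ with complex weights that computes $\mu$ satisfies $\log|c|\ge\kappa d/(\rho w)$, in the notation of Theorem 1.*

Zhang et al. (2020) asked whether L-ensembles have small decomposable circuits. Theorem 3 gives a negative answer for all monotonic circuits, and for signed circuits of spread at most $d^{1-\alpha}$.

**Theorem 4.** *There is a distribution $\nu$ over $d$ binary variables, with a monotonic circuit of size $O(d^2)$, such that every circuit $c$ satisfying (U1-4) has*

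$$
\mathrm{TV}(\nu,|c|^2)\ge1-O(1/d)-|c|\,2^{-\Omega(d)}.
$$

*The distribution $\nu$ is also a sum of $d$ squared MPSs of rank 2.*

We prove both theorems in App. A.5. Together with §§3 and 4, they show that squares of (U1-4) circuits are incomparable with monotonic circuits, sums of squared structured circuits, PUnCs and PGCs.

**The advantage of unitarity is fragile.** Summing out a single variable of $p_a$ leaves the uniform distribution. A similar collapse holds for the whole class. For a distribution $p$, let $p^\theta$ be the result of independently replacing each variable by an erasure symbol with probability $\theta$.

**Theorem 5.** *Let $c$ satisfy (U1-4) over domains of size at most $D$, let $0<\theta,\eta<1$, and put $k=\lceil\ln(|c|/\eta)/\theta\rceil$. Then a positive matrix circuit of size $\mathrm{poly}(|c|)\,D^{2k}$ computes a distribution within distance $\eta$ of $(|c|^2)^\theta$.*

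For fixed $D$ and $\theta$, this size is polynomial in $|c|/\eta$. The proof is in App. A.6.

## 6 Conclusion and Future Work

Unitarity represents distributions for which no small square exists, and two MPSs already suffice for an exponential gap. This gap comes from interference between different factorizations, which (U4) removes as soon as a variable in their scope is marginalized. It would be valuable to find a condition that keeps marginals tractable and lets such interference survive. Two lower bounds also remain open: an exponential bound for signed circuits with unrestricted scopes, and a version of Theorem 1 for total variation distance.

# Appendix

## A Proofs

### A.1 Descending to Balanced Scopes

We treat scalar units, layers and matrix-valued units together, and call them *nodes*. A node is *large* if its scope has more than $2d/3$ variables. At each large product, select the input with the larger scope, breaking ties by a rule that depends only on the scopes. The selected input is large or balanced.

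For a large or balanced node $n$ and a balanced node $b$, define $n^{(b)}$ recursively.

- If $n$ is balanced, then $n^{(b)}$ is the output of $n$ when $n=b$, and zero otherwise.
- If $n$ is a large sum, apply its linear maps to the components $m^{(b)}$ of its inputs $m$ and add the results.
- If $n$ is a large product, multiply the component $m^{(b)}$ of its selected input $m$ by its other input.

By induction, $n=\sum_bn^{(b)}$. Moreover, $n^{(b)}$ is linear in the output of $b$, with coefficients that depend only on variables outside the scope $S_b$ of $b$. Writing $T_b$ for the component of the root, we get

$$
c=\sum_bT_b,\qquad \mathrm{rank}_{S_b}(T_b)\le\text{number of entries of }b. \tag{1}
$$

*Proof of Lemma 1.* Apply (1) to scalar units and group the terms by scope. There are at most $|c|$ balanced units, since each has an outgoing edge. ∎

*Proof of Lemma 2.* In a positive matrix circuit, every $n^{(b)}$ is PSD by induction. Hence $T_b\ge0$, and (1) gives the claim.

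In a structured circuit, all descents from the root end in the same scope $S$, so $\mathrm{rank}_S(c)\le|c|$. If $c$ is a distribution, it is itself a single non-negative term. In any case $\mathrm{rank}_S(c\bar c)\le\mathrm{rank}_S(c)^2$, which gives the claim for sums of squares. ∎

**Lemma A.1.** *If $c$ satisfies (U1-3) and (1) is applied to its layers, then $\|T_b\|_2\le1$ for every $b$.*

*Proof.* Write $\Gamma(\boldsymbol\ell)=\sum_{\mathbf x}\boldsymbol\ell(\mathbf x)\boldsymbol\ell(\mathbf x)^\dagger$, summing over the scope. At a Kronecker or Hadamard product, $\Gamma$ is the Kronecker or Hadamard product of the two input matrices.

At a sum layer, take the variable $X$ from (U2). As a function of $X$, every entry of $\boldsymbol\ell_j$ or $\boldsymbol\ell_j^{(b)}$ lies in the span of the input layers below $\boldsymbol\ell_j$. By (U1), these spans are orthogonal for different $j$. Thus the cross terms vanish, and $\Gamma=\sum_j\mathbf W_j\Gamma_j\mathbf W_j^\dagger$ both for the layer and for its components.

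By (U1), (U3) and induction, $\Gamma(\boldsymbol\ell)=\mathbf I$ for every layer. A second induction gives $\Gamma(\boldsymbol\ell^{(b)})\preceq\mathbf I$, because $\mathbf 0\preceq\Gamma\preceq\mathbf I$ implies $\Gamma\otimes\mathbf I\preceq\mathbf I$ and $\Gamma\odot\mathbf I\preceq\mathbf I$. At the root this is the claim. ∎

### A.2 A Small Unitary Circuit

*Proof of Proposition 1.* The edges of a 3-regular graph can be partitioned into two sets $E_1,E_2$, each a union of vertex-disjoint paths (Akiyama et al., 1980). Let $Q_i=\sum_{e=uv\in E_i}\langle y_{u,e},y_{v,e}\rangle$, and put

$$
c_1=|\Omega|^{-1/2}(-1)^{Q_1},\qquad
c_2=|\Omega|^{-1/2}(-1)^{Q_2+\sum_vb_v},\qquad
c=\frac{c_1+c_2}{\sqrt2}.
$$

Then $\|c_1\|_2=\|c_2\|_2=1$ and $|c|^2=p_a$.

Write $y_v$ for the triple $(y_{v,e})_{e\ni v}$. Give $X_v$ two input layers, indexed by the $N^3$ values $z$ of $y_v$:

$$
\boldsymbol\phi_v^{1}=\big(2^{-1/2}\,\mathbf 1[y_v=z]\big)_z,\qquad
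\boldsymbol\phi_v^{2}=\big(2^{-1/2}(-1)^{b_v}\,\mathbf 1[y_v=z]\big)_z.
$$

These satisfy (U1). As a function of $X_v$, $c_i$ lies in the span of $\boldsymbol\phi_v^i$.

Fix $i$ and list the vertices $v_1,\dots,v_d$ along the paths of $E_i$, counting isolated vertices as paths. Let $U_k$ be the span of the functions obtained from $c_i$ by fixing all variables after $v_k$. At most one edge of $E_i$ leaves the prefix $v_1,\dots,v_k$, so $\dim U_k\le N$. Also $U_k\subseteq U_{k-1}\otimes\mathrm{span}(\boldsymbol\phi^i_{v_k})$, with $U_0=\mathbb C$.

Choose an orthonormal basis $\boldsymbol\ell_k$ of each $U_k$, with $\boldsymbol\ell_0=1$ and $\boldsymbol\ell_d=c_i$. Then $\boldsymbol\ell_k=\mathbf W_k(\boldsymbol\ell_{k-1}\otimes\boldsymbol\phi^i_{v_k})$, where $\mathbf W_k$ has orthonormal rows and at most $N^5$ entries.

Join the two chains by a sum layer with weights $(1,1)/\sqrt2$. This is the only sum layer with more than one input, and its two inputs share no input layer. Hence (U2-4) hold. ∎

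### A.3 Lower Bounds for Signed Circuits

A *placed tensor* is a complex tensor each of whose indices is assigned a point of $\mathbb R^n$. Several indices may share a point. For a finite set $Y\subset\mathbb R^n$, let $\delta(Y)=\sqrt{2\pi}\,\mathbb E\max_{t\in Y}\langle g,t\rangle$, where $g$ is a standard Gaussian vector.

**Euclidean pricing theorem** (OpenAI, 2026a, Thm. 1.1; 2026b, Thm. 3.1; as stated in Raz, 2026, §4). *For every $n$ there is a function $H$ on tensors placed in $\mathbb R^n$ with the following properties. It is finite on non-zero tensors, equals $-\infty$ on zero, and is unchanged by deleting indices of dimension one. Moreover:*

- **(P1)** *$H(T\otimes U)=H(T)+H(U)$.*
- **(P2)** *A linear map applied jointly to the indices at one point does not increase $H$.*
- **(P3)** *A wire of dimension $R$ between $t$ and $t'$, i.e., the $R\times R$ identity matrix with its indices at these points, has $H=\|t-t'\|\log R$.*
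- **(P4)** *If $T_1,\dots,T_L$ have the same format and placement, with point set $Y$, then $H(\sum_iT_i)\le\max_iH(T_i)+\delta(Y)\log L$.*

**Lemma A.2.** *Let $F\subseteq E$, let $\mathbf B_e$ be an invertible $N\times N$ matrix for each $e\in F$, and let*

$$
T=\prod_{e=uv\in F}\mathbf B_e(y_{u,e},y_{v,e}).
$$

*Suppose $T=\sum_{S\in\mathcal S}T_S$, where every $S\in\mathcal S$ is balanced, cuts at least $6\varepsilon d$ edges of $F$, and has $\mathrm{rank}_S(T_S)\le R$. Let $L=|\mathcal S|$, and define $\rho,w$ from the spread of $\mathcal S$ as in Theorem 1. Then $\log R\ge\kappa ad/\sqrt\rho$ or $\log L\ge\kappa ad/(\rho w)$.*

*Proof.* **Step 1: embedding the scopes.** We find vectors $z_v,\xi_S\in\mathbb R^\rho$ with $\|z_v\|\le1$ and $\|\xi_S\|\le\sqrt\rho$ such that $v\mapsto\langle z_v,\xi_S\rangle$ is the indicator of a set within distance $\varepsilon d$ of $S$. There are two cases.

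- If $\rho=d$, take $z_v=\mathbf e_v$ and $\xi_S=\mathbf 1_S$.
- Otherwise, take $S_1,\dots,S_\rho$ from Definition 3. Put $z_v=\rho^{-1/2}(\mathbf 1[v\in S_i])_i$, and put $\xi_S=\sqrt\rho\,\mathbf e_i$ for an $i$ with $|S\triangle S_i|\le\varepsilon d$.

Each vertex on which the indicator is wrong meets at most three edges. Therefore

$$
\sum_{uv\in F:\ u\in S,\ v\notin S}\langle z_u-z_v,\xi_S\rangle\ \ge\ 6\varepsilon d-3\varepsilon d=3\varepsilon d. \tag{2}
$$

**Step 2: placing the indices.** For $e=uv\in F$, place the index $y_{u,e}$ at the unit vector

$$
t_{u,e}=\Big(\tfrac12(z_u-z_v),\ \pm\sqrt{1-\tfrac14\|z_u-z_v\|^2}\Big)\in\mathbb R^{\rho+1}.
$$

Use opposite signs at the two ends of $e$, so that $t_{v,e}=-t_{u,e}$. Since $\mathbf B_e$ is invertible, (P2) shows that it has the price of a wire. By (P1) and (P3), $H(T)=2a|F|$.

The point set $Y$ consists of at most $3d$ unit vectors in dimension $\rho+1$. Hence

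$$
\delta(Y)\le\sqrt{2\pi}\,\min\big(\sqrt{\rho+1},\sqrt{2\ln 3d}\big)\le6w.
$$

**Step 3: pricing one term.** Put $\beta=\varepsilon/\sqrt\rho$ and $\tau=\beta/4$. Fix $S$, and let $o=\tau(\xi_S,0)/\sqrt\rho$, so that $\|o\|\le\tau<1$. Form a tensor product of the following wires:

- a wire of dimension $N$ from $o$ to $t_{v,e}$, for every index with $v\in S$;
- a wire of dimension $N$ from the origin to $t_{v,e}$, for every index with $v\notin S$;
- one wire of dimension $R$ from $o$ to the origin.

Write $T_S=\sum_{j\le R}f_j(\mathbf y_S)g_j(\mathbf y_{V\setminus S})$. Apply the linear functional with coefficients $f_j(\mathbf y_S)$ at $o$, and the one with coefficients $g_j(\mathbf y_{V\setminus S})$ at the origin. The result is $T_S$. By (P1-3),

$$
H(T_S)\le2a|F|+a\sum_{v\in S,\ v\in e\in F}\big(\|t_{v,e}-o\|-1\big)+\tau\log R.
$$

For a unit vector $t$, the inequality $\sqrt x\le(1+x)/2$ gives $\|t-o\|-1\le-\langle t,o\rangle+\tau^2/2$. The sum has at most $3|S|\le2d$ terms. In $\sum\langle t_{v,e},o\rangle$, the two ends of an edge inside $S$ cancel. By (2), the cut edges contribute at least $3\varepsilon d\tau/(2\sqrt\rho)\ge\beta\tau d$. Thus

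$$
H(T_S)\le2a|F|-\beta\tau ad+\tau^2ad+\tau\log R. \tag{3}
$$

**Step 4: summing the terms.** If $\log R>\beta ad/2$, the first alternative holds. Otherwise, (3) gives $H(T_S)\le2a|F|-\beta^2ad/16$ for every $S$. The placement of the indices does not depend on $S$, so (P4) applies and yields $6w\log L\ge\beta^2ad/16$. This is the second alternative. ∎

*Proof of Theorem 1.* Apply Lemma 1 to $c$ and multiply by $|\Omega|$. Subtract the constant 1 from one of the terms, which raises its rank by at most one. Then set every $b_v$ to zero.

This decomposes $\prod_{e=uv}(-1)^{\langle y_{u,e},y_{v,e}\rangle}$, a product of Hadamard matrices, over the scopes in $\mathcal S(c)$, with ranks at most $|c|+1$. Every balanced set cuts at least $\gamma d/3\ge6\varepsilon d$ edges. Lemma A.2 with $F=E$ gives the two alternatives. The last statement follows from $L\le|c|$ and $\sqrt\rho\le\rho w$. ∎

*Proof of Corollary 1.* Item 1 is the last statement of Theorem 1.

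For the other items, use $\rho\le d$ and $w\le\sqrt{\log d}$. Whenever $\log L<\kappa a/\sqrt{\log d}$, Theorem 1 gives $|c|+1\ge N^{\kappa\sqrt d}$. Taking $L\le d^k$ proves item 2, and taking $L\le2^d$ proves the first claim of item 3.

Finally, consider an arithmetic circuit of size $s$ for the network polynomial. We set-multilinearize it (Nisan & Wigderson, 1997). For each gate and each $S\subseteq V$, compute the part of its polynomial that has degree one in the indeterminates of each $v\in S$ and degree zero in the others. A binary product becomes a sum over the ways of splitting $S$, and constant parts become weights. Substituting $\mathbf 1[X_v=x]$ for $\lambda_{v,x}$ gives a smooth and decomposable circuit for $p_a$ of size $O(3^ds)$. For $C\ge2$ we have $3^d\le N$, so $s\ge N^{\Omega(\sqrt d)}$. ∎

### A.4 Approximation by Non-negative Terms

*Proof of Theorem 2.* Write $q=\sum_iM_i$ as in Definition 4, with at most $s$ non-zero terms. View $M_i$ as a matrix with row set $\mathcal X_i$ and column set $\mathcal Y_i$. Let $m_i$ be the sum of its entries, so that $\sum_im_i=1$. Put $t=N^{\gamma d/12}$.

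**Removing heavy rows and columns.** Call a row of $M_i$ *heavy* if its sum exceeds $tm_i/|\mathcal X_i|$, and a column heavy if its sum exceeds $tm_i/|\mathcal Y_i|$. At most a $1/t$ fraction of the rows is heavy, and likewise for the columns. Let $B\subseteq\Omega$ be the union of all heavy rows and columns over all $i$. Since $p_a\le2/|\Omega|$, we have $p_a(B)\le4s/t$.

Let $M_i'$ be $M_i$ with its heavy rows and columns set to zero. It has rank at most $s$. The spectral norm of a non-negative matrix is at most the geometric mean of its largest row sum and its largest column sum. Hence $M_i'$ has nuclear norm at most $stm_i/\sqrt{|\Omega|}$.

**Bounding the correlation.** Let $\chi=(-1)^Q$, and suppose $S_i$ cuts $k\ge\gamma d/3$ edges. As a matrix on $\mathcal X_i\times\mathcal Y_i$, $\chi$ is a Kronecker product of $k$ Hadamard matrices and a rank-one sign matrix. It therefore has $N^k$ equal non-zero singular values, each $\sqrt{|\Omega|}N^{-k/2}\le\sqrt{|\Omega|}/t^2$. Thus $|\langle M_i',\chi\rangle|\le sm_i/t$.

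Outside $B$ we have $q=\sum_iM_i'$, and $(1+\chi)/2$ is the indicator of the support of $p_a$. Therefore

$$
\sum_{\mathbf x}\min(p_a,q)\le p_a(B)+\sum_i\Big\langle M_i',\frac{1+\chi}2\Big\rangle\le\frac{4s}t+\frac12+\frac s{2t}.\qquad∎
$$

### A.5 Distributions That Are Hard for Unitary Circuits

For a distribution $p$, let $\sigma_S(p)$ be the spectral norm of $\sqrt p$, viewed as a matrix whose rows are the assignments to $S$.

**Lemma A.3.** *(i) Let $c$ have size $s$ and satisfy (U1-3). If $\sigma_{S_b}(p)\le\sigma$ whenever $T_b\ne0$ in (1), then $\sum\min(p,|c|^2)\le s\sigma$. (ii) If $q$ has positive width $s$ and $\sigma_S(p)\le\sigma$ for every balanced $S$, then $\sum\min(p,q)\le s\sigma$.*

*Proof.* We use $\min(p,q)\le\sqrt{pq}$.

(i) By Lemma A.1, the singular values of $T_b$ are at most 1. Hence $|T_b|$ is pointwise at most a sum of $\mathrm{rank}_{S_b}(T_b)$ products $|f|\otimes|g|$ of unit vectors. Each product has inner product at most $\sigma$ with $\sqrt p$. The ranks sum to at most $s$.

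(ii) Suppose $M_i$ has rank $k_i$, and normalize its non-zero rows to sum to one. Choose $k_i$ of these rows spanning the largest volume. By Cramer's rule, every normalized row is a combination of them with coefficients in $[-1,1]$. So $M_i\le f\otimes g$ pointwise, where $f$ lists the row sums of $M_i$ and $g$ is the sum of the chosen rows. Since $\|f\|_1\le1$ and $\|g\|_1=k_i$, we get $\sum\sqrt{pM_i}\le\sigma\sqrt{k_i}$. Now use $\sqrt q\le\sum_i\sqrt{M_i}$. ∎

*Proof of Theorem 3.* Say that two edges *conflict* if they share a vertex or are joined by an edge. Each edge conflicts with at most 12 others. Let $F$ be a set of edges without conflicts. On the endpoints of $F$ the kernel is block diagonal, so the marginal of $\mu$ there is $\mathbf J^{\otimes|F|}$, where

$$
\mathbf J=\frac1{64}\begin{pmatrix}15&17\\17&15\end{pmatrix}.
$$

The matrix $\mathbf J$ is invertible. Its entrywise square root has spectral norm $\lambda=(\sqrt{15}+\sqrt{17})/8<1$.

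(i) Given a balanced $S$, greedily choose $F$ without conflicts among the cut edges, with $|F|\ge\gamma d/39$. Let $f,g$ be non-negative unit vectors on the two sides. Apply Cauchy-Schwarz to the sum over all variables other than the endpoints of $F$. This replaces $\mu$, $f^2$ and $g^2$ by their marginals, and gives $\sum\sqrt\mu\,fg\le\lambda^{|F|}$. Hence $\sigma_S(\mu)\le\lambda^{\gamma d/39}$, and Lemma A.3 applies.

(ii) Let $L=|\mathcal S(c)|\le|c|$. If $L\ge e^{\varepsilon^2d}$, we are done. Otherwise, mark each edge independently with probability $1/2$, and let $F$ consist of the marked edges that conflict with no other marked edge.

For balanced $S$, the expected number of edges of $F$ cut by $S$ is at least $2^{-13}\gamma d/3\ge21\varepsilon d$. Changing one of the $3d/2$ marks changes this number by at most 13. By McDiarmid's inequality, it is below $6\varepsilon d$ with probability at most $e^{-\varepsilon^2d}$. So some $F$ has at least $6\varepsilon d$ cut edges for every $S\in\mathcal S(c)$.

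In the decomposition of Lemma 1, sum out all variables other than the endpoints of $F$. This does not increase any rank. Apply Lemma A.2 with $a=1$, $\mathbf B_e=\mathbf J$ and $R=|c|$. ∎

*Proof of Theorem 4.* Call a perfect matching of $V$ *bad* for a balanced set $S$ if $S$ cuts fewer than $d/100$ of its pairs. In a uniformly random matching, expose the partners of $\lfloor d/12\rfloor$ still unmatched vertices of $S$, one at a time. Each partner lies outside $S$ with conditional probability at least $1/4$. Hence the matching is bad with probability $2^{-\Omega(d)}$.

Take $d$ independent matchings. For a large enough constant $k$, the probability that some balanced $S$ has $k$ bad matchings is at most $2^dd^k2^{-\Omega(kd)}<1$. Fix matchings for which this does not happen.

Let $\nu_j$ be uniform on the assignments that agree on every pair of the $j$-th matching, and let $\nu=\frac1d\sum_j\nu_j$. Each $\nu_j$ has a monotonic circuit of size $O(d)$ and is the square of an MPS of rank 2. If the $j$-th matching is not bad for $S$, then $\sigma_S(\nu_j)\le2^{-d/200}$.

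Now let $c$ satisfy (U1-4), and consider two distinct balanced layers with non-zero terms in (1). The descents to them diverge at a sum layer, so by (U4) they share no input layer. Each has at least $d/3$ input layers below it, while (U1) allows at most $2d$ input layers in total. Hence (1) has at most six non-zero terms, and at most $6k$ matchings are bad for one of their scopes. Applying Lemma A.3 to each of the other matchings gives

$$
\sum\min(\nu,|c|^2)\le\sum_j\sum\min(\nu_j/d,|c|^2)\le\frac{6k}d+d\,s\,2^{-d/200},
$$

where $s$ is the size of $c$. ∎

### A.6 Erasures Remove Interference

*Proof of Theorem 5.* For a layer $\boldsymbol\ell$ and a partly erased assignment $\tilde{\mathbf x}$ to its scope, define

$$
\mathbf R_{\boldsymbol\ell}(\tilde{\mathbf x})=\sum_{\mathbf x}\Pr[\tilde{\mathbf x}\mid\mathbf x]\;\boldsymbol\ell(\mathbf x)\boldsymbol\ell(\mathbf x)^\dagger.
$$

At the root this is $(|c|^2)^\theta$. Two rules relate these matrices.

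- At a product layer, $\mathbf R$ is the Kronecker product of the two input matrices, or a principal submatrix of it in the Hadamard case.
- At a sum layer whose scope contains an erased variable, (U1) and (U4) cancel the cross terms, as in the marginalization algorithm of Loconte et al. (2026). Thus $\mathbf R_{\boldsymbol\ell}=\sum_j\mathbf W_j\mathbf R_{\boldsymbol\ell_j}\mathbf W_j^\dagger$.

Both rules are operations of a positive matrix circuit.

We build such a circuit as follows. A layer over at most $k$ variables equals $\mathbf M\bigotimes_v\boldsymbol\phi_v$ for some matrix $\mathbf M$, where $\boldsymbol\phi_v$ is the one-hot encoding of $X_v$. Its matrix $\mathbf M(\bigotimes_v\mathbf R_{\boldsymbol\phi_v})\mathbf M^\dagger$ is therefore computed exactly in size $\mathrm{poly}(|c|)D^{2k}$. At every layer over more than $k$ variables, apply the two rules whether or not a variable is erased.

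By induction, each resulting matrix sums to $\mathbf I$ over all $\tilde{\mathbf x}$, so the output is a distribution. It agrees with $(|c|^2)^\theta$ whenever every sum layer over more than $k$ variables contains an erased variable. This event fails with probability at most $|c|(1-\theta)^k\le\eta$. ∎

## B Related Work

**Lower bounds for signed circuits.** Smooth and decomposable circuits are the set-multilinear circuits of algebraic complexity. Before the separation of VP from VNP, the best bound for syntactically multilinear circuits was nearly quadratic (Alon et al., 2020). Exponential bounds were known in restricted cases, such as sums of MPSs in different orders (Chatterjee et al., 2024).

The closest work to Theorem 1 is Raz (2026), who also credits independent work of Liu and of Sra. The two-hub network in Step 3 of Lemma A.2 comes from OpenAI (2026b, Lem. 3.2) through Raz, who places the ends of each wire at opposite points of a circle. Our addition is a placement computed from the scopes of an arbitrary circuit, together with the resulting trade-off in terms of spread. Item 3 of Corollary 1 is a close relative of the general bounds surveyed by Raz and does not improve their strength. Its interest is that the hard function is the square of a unitary circuit.

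**Expressiveness of non-monotonic models.** Loconte et al. (2024; 2025) separate monotonic, squared and sum-of-squares circuits in the structured setting. Gonçalves and Zuidberg Dos Martires (2026) separate decomposable PUnCs from monotonic circuits and from structured PUnCs, for exact representation. Theorems 2 and 3 give lower bounds against decomposable PUnCs themselves, and these hold under approximation.

**Discrepancy and orthogonality.** Theorem 2 adapts the classical discrepancy bound for the inner product to several partitions, in the spirit of Bova et al. (2016). Orthogonality was used for exponential lower bounds on formulas by Aaronson (2004), in the case of disjoint supports, and by Raz and Yehudayoff (2011). Lemma A.1 supplies the corresponding norm bound for unitary circuits with shared layers.
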